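# The Infinite-Horizon Pontryagin Maximum Principle via Maximization over Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorems of Aseev and Kryazhimskiy (2004) on infinite-horizon optimal control. The system is autonomous and affine in a control ranging over a convex compact set, the integrand is concave in the control, and the payoff integral converges uniformly. We obtain the maximum principle with the stationarity condition. Under a monotonicity assumption and positivity of one initial velocity, it holds in normal form with a positive adjoint variable. Under a dominating discount, it holds in normal form with an explicit adjoint variable. The proof maximizes a smooth function over a finite-dimensional simplex and passes to a limit. It uses no finite-horizon maximum principle, no existence theorem for optimal controls, and no infinite-dimensional variational principle.

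**Key words.** infinite horizon, maximum principle, stationarity condition, transversality conditions, change of time

**AMS subject classifications.** 49K15, 91B62

## 1. Introduction

The subject of this paper is the optimal control problem (P):

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=x_0; \tag{1.1}$$

$$\text{maximize}\quad J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt. \tag{1.2}$$

The set $U\subset\mathbb R^m$ is nonempty, convex and compact, $x_0$ lies in an open set $G\subset\mathbb R^n$, and $\rho\ge0$. The functions $f$ and $g$, the Jacobian matrix $f_x$ and the gradient $g_x$ are continuous on $G\times U$. A control is a measurable function $u:[0,\infty)\to U$. We suppose that every control generates a solution $x:[0,\infty)\to G$ of (1.1), and we call $(u,x)$ an admissible pair.

The following assumptions are in force throughout. Their labels are those of Aseev and Kryazhimskiy [4].

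**(A2)** $f(x,\cdot)$ is affine for every $x\in G$.

**(A3)** $g(x,\cdot)$ is concave for every $x\in G$.

**(A4)** There is a function $\omega$, with $\omega(T)\to0$ as $T\to\infty$, such that all admissible pairs satisfy
$$\int_T^\infty e^{-\rho t}|g(x(t),u(t))|\,dt\le\omega(T)\qquad\text{for all }T>0.$$

In [4] one also assumes the growth condition (A1), $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$. Moreover, (A4) there includes the uniform decay of $e^{-\rho t}\max_{v\in U}|g(x(t),v)|$. Our theorems need neither condition.

Put
$$\mathcal H(x,t,u,\psi,\psi^0)=\langle f(x,u),\psi\rangle+\psi^0e^{-\rho t}g(x,u),\qquad H(x,t,\psi,\psi^0)=\max_{u\in U}\mathcal H(x,t,u,\psi,\psi^0).$$
For an optimal pair $(u_*,x_*)$, write
$$J_*=J(x_*,u_*),\qquad A_*(t)=f_x(x_*(t),u_*(t)),\qquad b_*(t)=e^{-\rho t}g_x(x_*(t),u_*(t)).$$
We seek a number $\psi^0\ge0$ and a locally absolutely continuous function $\psi:[0,\infty)\to\mathbb R^n$ satisfying the adjoint equation, the maximum condition and the stationarity condition:

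$$\dot\psi(t)=-A_*(t)^\top\psi(t)-\psi^0b_*(t)\quad\text{for a.a. }t\ge0; \tag{1.3}$$

$$\mathcal H(x_*(t),t,u_*(t),\psi(t),\psi^0)=H(x_*(t),t,\psi(t),\psi^0)\quad\text{for a.a. }t\ge0; \tag{1.4}$$

$$H(x_*(t),t,\psi(t),\psi^0)=\psi^0\rho\int_t^\infty e^{-\rho s}g(x_*(s),u_*(s))\,ds\quad\text{for all }t\ge0. \tag{1.5}$$

Relations (1.3) and (1.4) go back to Halkin [11], and (1.5) to Michel [15]. The next statement is [4, Corollary 2].

**THEOREM 1.** *Assume (A2)–(A4), and let $(u_*,x_*)$ be optimal in (P). Then (1.3)–(1.5) hold for some $(\psi,\psi^0)$ with $\psi^0\ge0$ and $\|\psi(0)\|+\psi^0=1$.*

The two main results of [4] describe cases in which one can take $\psi^0=1$. For monotone problems with a positive initial velocity, $\psi$ can be chosen positive [4, Theorem 2]. When the discount dominates the growth of the system, a case first studied for linear systems in [7], $\psi$ is given by an explicit integral [4, Theorem 4]. We prove Theorem 1 and both of these results, which appear below as Theorems 2 and 3.

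The proof in [4], developed further in [3], smooths $u_*$ and builds penalized finite-horizon control problems. It solves them by an existence theorem, proves strong convergence of their solutions, and applies the classical maximum principle to each. A separate computation with the derivative of the Hamiltonian gives (1.5). Khlopin treats more general data by auxiliary control problems, which he solves with relaxed controls [12] or with Ekeland's principle [13]. In [14] he passes to finite-dimensional problems and uses subdifferential estimates for limits of functions. The integral formula for $\psi$ has also been derived by needle variations [5], [6], [8] and from a conditional cost function [2]. These last arguments are direct, but they require the payoff of $u_*$ to behave regularly when the initial state is perturbed. Section 2 shows that the hypotheses of [4] do not guarantee this.

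We use no auxiliary control problems. Instead, we add finitely many vector fields to the system, with coefficients in a small simplex, and maximize the truncated payoff minus a linear penalty. The signs of the partial derivatives at the maximum point give (1.4) and (1.5) together. Apart from elementary analysis, we need only the dependence of solutions of differential equations on their data.

Several ingredients are borrowed. Variations by mixing vector fields (Gamkrelidze's sliding modes) and by changing time are due to Dubovitskii and Milyutin; see [9] for their history and for finite-dimensional reductions. The change of time was used to derive (1.5) in [15] and [13]. The linear penalty is an elementary form of Ekeland's device [10]. Limits of adjoint variables that vanish at distant times occur in [16], [4] and [12]. The sign argument in section 4 and the majorant in section 5 follow [4]. Our contribution is the construction of section 3, which replaces the approximation scheme of [4, section 3] together with the control theory behind it.

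## 2. Perturbed initial states: A counterexample

The hypotheses of [4] restrict the long-run behavior only of trajectories that start at $x_0$. The following example, which is not used in the proofs, shows that nearby trajectories can behave very differently.

*Example.* Let $G=\mathbb R^2$, $U=[0,1]$, $x_0=0$, $\rho=1$, $g(x,u)=x^1+x^2$, and
$$\dot x^1=u,\qquad \dot x^2=u+\varphi(x^2-x^1),\qquad \varphi(s)=\frac{2s^3}{1+s^2}.$$
Along every admissible pair we have $x^1(t)=x^2(t)\in[0,t]$, $f=(u,u)$ and $f_x=0$. Hence $u_*\equiv1$ is optimal. All the hypotheses of Theorems 2 and 3 below, and of their originals in [4], hold with $u_0=1$, $r=0$ and $\lambda=1/2$.

Now start from $(0,\varepsilon)$ with $\varepsilon\ne0$. The difference $d=x^2-x^1$ solves $\dot d=\varphi(d)$. So $|d|$ eventually exceeds $1$, and from then on it grows at least like $e^t$. The payoff of $u_*$ is therefore infinite, with the sign of $\varepsilon$.

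For this reason, every variation below is an admissible trajectory run at a different speed.

## 3. The basic construction

We use two standard facts about Carathéodory equations on $[0,T]\times\Omega$, where $\Omega$ is an open subset of a Euclidean space (see, e.g., [1, section 2.5]). The second is a direct consequence of Gronwall's inequality.

**(D1)** Let $\Phi(t,X,a)$, $a\in\mathbb R^k$, be measurable in $t$ and $C^1$ in $(X,a)$, with $\Phi$, $\Phi_X$, $\Phi_a$ bounded on compact sets. Fix the initial state. Then the set of $a$ for which $\dot X=\Phi(t,X,a)$ has a solution $X_a$ on $[0,T]$ is open. On this set $X_a(t)$ is differentiable in $a$, and $\xi=\partial X_a/\partial a^j$ solves $\dot\xi=\Phi_X\xi+\Phi_{a^j}$, $\xi(0)=0$.

**(D2)** Let $\dot X_k=\Phi_k(t,X_k)$ and $\dot X=\Phi(t,X)$ on $[0,T]$, with $X_k(0)\to X(0)$. Suppose that, on every compact set, $\Phi_k\to\Phi$ uniformly and $\Phi$ is Lipschitz in $X$ uniformly in $t$. Then $X_k\to X$ uniformly on $[0,T]$.

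Fix an optimal pair $(u_*,x_*)$. We adjoin to the state a clock $\theta$ and the accumulated payoff $y$:
$$X=(x,\theta,y),\qquad F(X,v)=\big(f(x,v),\ 1,\ e^{-\rho\theta}g(x,v)\big).$$
The solution of $\dot X=F(X,u_*(t))$ starting at $(x_0,0,0)$ is
$$X_*(t)=(x_*(t),t,y_*(t)),\qquad y_*(t)=\int_0^te^{-\rho s}g(x_*(s),u_*(s))\,ds.$$

Let $D$ be a countable dense subset of $U$, whose points we regard as constant controls. Let $I$ range over the closed intervals in $[0,\infty)$ with rational endpoints and length at most $1$. Arrange all pairs of functions of the two types
$$(\mathbf 1_I,\,v)\quad(v\in D),\qquad\qquad(-\mathbf 1_I,\,u_*)$$
in a single sequence $(\chi_j,v_j)$, $j=1,2,\dots$. The first type will spend extra time on the control value $v$. The second will spend less time on $u_*$.

For $k\ge2$, consider the simplex
$$S_k=\{a\in\mathbb R^k:\ a^j\ge0\text{ for all }j,\ \ |a|:=a^1+\dots+a^k\le1/k\}$$
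and, for $a\in S_k$, the equation

$$\dot X=\Phi(t,X,a):=F(X,u_*(t))+\sum_{j=1}^ka^j\chi_j(t)F(X,v_j(t)),\qquad X(0)=(x_0,0,0). \tag{3.1}$$

Negative coefficients occur only in front of $F(X,u_*(t))$, and their total size is at most $1/2$. Absorbing them into the first term and setting $v_0=u_*$, we get

$$\Phi(t,X,a)=\sum_{j=0}^kc_j(t)F(X,v_j(t)),\qquad c_j(t)\ge0,\qquad w(t):=\sum_{j=0}^kc_j(t)\in\big[\tfrac12,\tfrac32\big], \tag{3.2}$$

where the $c_j$ are step functions depending on $a$.

**LEMMA 1.** *For every $a\in S_k$, equation (3.1) has a solution $X_a=(x_a,\theta_a,y_a)$ on $[0,\infty)$, and $|\theta_a(t)-t|\le1$. There is an admissible pair $(u,x)$ such that*

$$x_a(t)=x(\theta_a(t)),\qquad \sum_{j=0}^kc_j(t)f(\cdot,v_j(t))=w(t)f(\cdot,u(\theta_a(t)))\qquad(t\ge0). \tag{3.3}$$

*Moreover, $y_a(T)\le J_*+\omega(\theta_a(T))$ for all $T>0$.*

*Proof.* The function
$$\theta_a(t)=\int_0^tw(s)\,ds=t+\sum_{j=1}^ka^j\int_0^t\chi_j(s)\,ds$$
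is a piecewise linear increasing bijection of $[0,\infty)$, and $|\theta_a(t)-t|\le|a|$. Since $U$ is convex, the formula
$$u(\theta_a(t))=\frac1{w(t)}\sum_{j=0}^kc_j(t)v_j(t)$$
defines a control $u$. Let $x$ be its trajectory. Assumption (A2) gives the second identity in (3.3). Hence $x_a=x\circ\theta_a$ solves the $x$-component of (3.1), and $y_a$ is found by integration. By (A3), $\dot y_a\le w\,e^{-\rho\theta_a}g(x(\theta_a),u(\theta_a))$ a.e. Substituting $s=\theta_a(t)$, and using (A4) and the optimality of $u_*$, we obtain
$$y_a(T)\le\int_0^{\theta_a(T)}e^{-\rho s}g(x(s),u(s))\,ds\le J_*+\omega(\theta_a(T)).\qquad\square$$

Choose $T_k\ge k$ so that $\omega(s)<1/(2k^2)$ for all $s\ge T_k-1$. By Lemma 1 and (D1), the function

$$a\mapsto y_a(T_k)-\frac{|a|}k \tag{3.4}$$

is continuous on $S_k$. Let $a_k$ be a maximum point, and write $X_k=(x_k,\theta_k,y_k)$ for $X_{a_k}$. With the coefficients $c_j$ that correspond to $a_k$, put
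$$A_k(t)=\sum_{j=0}^kc_j(t)f_x(x_k(t),v_j(t)),\qquad b_k(t)=e^{-\rho\theta_k(t)}\sum_{j=0}^kc_j(t)g_x(x_k(t),v_j(t)).$$
Since $|a_k|\le1/k$, the sum in (3.1) tends to zero uniformly on compact sets. By (D2) and the continuity of $f_x$ and $g_x$,

$$X_k\to X_*,\qquad A_k\to A_*,\qquad b_k\to b_*\qquad\text{uniformly on bounded intervals.} \tag{3.5}$$

Define $\psi_k$ on $[0,T_k]$ by

$$\dot\psi_k=-A_k^\top\psi_k-b_k,\qquad\psi_k(T_k)=0, \tag{3.6}$$

and set
$$h_k(t,v)=\mathcal H(x_k(t),\theta_k(t),v,\psi_k(t),1)-\rho\big(y_k(T_k)-y_k(t)\big).$$

**LEMMA 2.** *We have $y_k(T_k)\to J_*$ and*

$$\int_0^{T_k}\chi_j(t)\,h_k(t,v_j(t))\,dt\le\frac1k\qquad(1\le j\le k). \tag{3.7}$$

*Proof.* Compare the values of (3.4) at $0$ and at $a_k$. By (A4) and Lemma 1,
$$J_*-\frac1{2k^2}<y_*(T_k)\le y_k(T_k)-\frac{|a_k|}k<J_*+\frac1{2k^2}-\frac{|a_k|}k.$$
Thus $|a_k|<1/k$ and $y_k(T_k)\to J_*$. The strict inequality means that each coordinate of $a_k$ can be increased within $S_k$. Therefore $\partial y_a(T_k)/\partial a^j\le1/k$ at $a=a_k$.

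It remains to compute this derivative. Let $P(t)=\big(\psi_k(t),\,-\rho(y_k(T_k)-y_k(t)),\,1\big)$. Along $X_k$ we have
$$\dot P=(-A_k^\top\psi_k-b_k,\ \rho\dot y_k,\ 0)=-\Phi_X^\top P,\qquad P(T_k)=(0,0,1).$$
For $\xi=\partial X_a/\partial a^j$ at $a=a_k$, (D1) then gives
$$\frac d{dt}\langle P,\xi\rangle=\chi_j\langle P,F(X_k,v_j)\rangle=\chi_j(t)\,h_k(t,v_j(t)).$$
Since $\xi(0)=0$, the integral in (3.7) equals $\langle P(T_k),\xi(T_k)\rangle=\partial y_a(T_k)/\partial a^j$. $\square$

**LEMMA 3.** *Let $\gamma_k\in(0,1]$, and suppose that $\gamma_k\to\psi^0$ and $\gamma_k\psi_k(0)\to p$ along a subsequence. Let $\psi$ solve (1.3) with $\psi(0)=p$. Then $\gamma_k\psi_k\to\psi$ along this subsequence, uniformly on bounded intervals, and $(\psi,\psi^0)$ satisfies (1.4) and (1.5).*

*Proof.* The convergence follows from (3.5), (3.6) and (D2). Since also $y_k(T_k)\to J_*$, the functions $\gamma_kh_k$ converge uniformly on each set $[0,T]\times U$ to the continuous function
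$$h(t,v)=\mathcal H(x_*(t),t,v,\psi(t),\psi^0)-\psi^0\rho\,(J_*-y_*(t)).$$
Multiply (3.7) by $\gamma_k$ and pass to the limit with $j$ fixed. For every $I$ and every $v\in D$, this gives
$$\int_Ih(t,v)\,dt\le0\le\int_Ih(t,u_*(t))\,dt.$$
The left inequality and continuity show that $h\le0$ on $[0,\infty)\times U$. The right inequality then forces $h(t,u_*(t))=0$ a.e., which proves (1.4). The continuous function $t\mapsto\max_{v\in U}h(t,v)$ vanishes a.e., hence everywhere. This is (1.5). $\square$

*Proof of Theorem 1.* Take $\gamma_k=1/(1+\|\psi_k(0)\|)$, so that $\|\gamma_k\psi_k(0)\|+\gamma_k=1$. Choose a convergent subsequence of $(\gamma_k\psi_k(0),\gamma_k)$ and apply Lemma 3. $\square$

## 4. Monotone case: Normal form and positivity

Inequalities between vectors or matrices, strict or not, are understood entry by entry. The monotonicity assumption is as follows.

**(A5)** Along every admissible pair, for a.a. $t\ge0$, we have $g_x(x(t),u(t))>0$, and the off-diagonal entries of $f_x(x(t),u(t))$ are nonnegative.

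The next result contains [4, Theorem 2], which assumes in addition that $f\ge0$ along all admissible pairs.

**THEOREM 2.** *Assume (A2)–(A5), and suppose that $f(x_0,u_0)>0$ for some $u_0\in U$. Let $(u_*,x_*)$ be optimal in (P). Then (1.3)–(1.5) hold with $\psi^0=1$ and a function $\psi$ such that $\psi(t)>0$ for all $t\ge0$.*

*Proof.* Let $x$ be an admissible trajectory, $\tau\ge0$ and $v\in U$. Switch the control to the constant $v$ at time $\tau$, and let $t\downarrow\tau$ in (A5). By continuity, $g_x(x(\tau),v)$ and the off-diagonal entries of $f_x(x(\tau),v)$ are nonnegative. By (3.2) and (3.3), the same is true of $b_k$ and of the off-diagonal entries of $A_k$.

Fix $k$, and choose $M$ so that $A_k+ME\ge0$ on $[0,T_k]$, where $E$ is the identity matrix. By (3.6), the function $q(t)=e^{-Mt}\psi_k(t)$ solves
$$q(t)=\int_t^{T_k}\big[(A_k(s)+ME)^\top q(s)+e^{-Ms}b_k(s)\big]\,ds.$$
The Picard iterates starting from zero are nonnegative, so $\psi_k\ge0$. Hence the pair $(\psi,\psi^0)$ constructed in the proof of Theorem 1 has $\psi\ge0$.

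If $\psi^0=0$, then $\psi(0)\ne0$, and (1.5) gives the contradiction
$$0<\langle f(x_0,u_0),\psi(0)\rangle\le H(x_0,0,\psi(0),0)=0.$$
So we may divide by $\psi^0$ and assume that $\psi^0=1$.

Finally, let $\alpha$ be the $i$th diagonal entry of $A_*$. From (1.3), (A5) and $\psi\ge0$ we get $\dot\psi^i+\alpha\psi^i\le-b_*^i<0$ a.e. Thus $\psi^i(t)\exp\int_0^t\alpha(s)\,ds$ is nonnegative and strictly decreasing on $[0,\infty)$. It is therefore positive everywhere. $\square$

The transversality conditions of [4, Corollaries 3 and 4] follow, much as they do there.

**COROLLARY.** *Under the assumptions of Theorem 2, let $\psi$ be the function given there, and suppose that $\mu(t):=e^{-\rho t}\max_{v\in U}|g(x_*(t),v)|\to0$ as $t\to\infty$.*

(a) *If $f(x_*(t),u_*(t))\ge d$ a.e. for a constant vector $d>0$, then $\psi(t)\to0$.*

(b) *If $x_0\ge0$, $f(x_*(t),u_*(t))\ge0$ a.e., and $A_*(t)\ge A$ a.e. for a constant matrix $A>0$, then $\langle x_*(t),\psi(t)\rangle\to0$.*

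*Proof.* The function $\eta=\mu+\rho|J_*-y_*|$ is continuous and tends to zero. By (1.4) and (1.5), $\langle f(x_*,u_*),\psi\rangle\le\eta$ a.e. In case (a) it follows that $\langle d,\psi\rangle\le\eta$ everywhere, so $\psi\to0$.

In case (b) we have $x_*\ge0$. Let $\beta>0$ be the least diagonal entry of $A$. The nonnegative function $z=\langle x_*,\psi\rangle$ satisfies
$$\dot z=\langle f(x_*,u_*),\psi\rangle-\langle A_*x_*,\psi\rangle-\langle x_*,b_*\rangle\le\eta-\beta z\quad\text{a.e.}$$
Hence $z(t)\le e^{-\beta t}z(0)+\int_0^te^{-\beta(t-s)}\eta(s)\,ds\to0$. $\square$

## 5. Dominating discount: An explicit adjoint variable

For an admissible pair $(u,x)$, let $Y_{(u,x)}$ solve $\dot Y=f_x(x(t),u(t))Y$, $Y(0)=E$. In place of monotonicity we make two growth assumptions.

**(A6)** For some $\kappa,r\ge0$, we have $\|g_x(x,u)\|\le\kappa(1+\|x\|^r)$ on $G\times U$.

**(A7)** For some $\lambda\in\mathbb R$ and $C_1,C_2,C_3\ge0$, all admissible pairs satisfy
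$$\|x(t)\|\le C_1+C_2e^{\lambda t},\qquad\|Y_{(u,x)}(t)\|\le C_3e^{\lambda t}\qquad(t\ge0).$$

Write $Y_*=Y_{(u_*,x_*)}$. Then $Z_*=(Y_*^\top)^{-1}$ is the fundamental matrix of $\dot z=-A_*^\top z$ with $Z_*(0)=E$. The next result is [4, Theorem 4].

**THEOREM 3.** *Assume (A2)–(A4), (A6), (A7) and $\rho>(r+1)\lambda$. Let $(u_*,x_*)$ be optimal in (P). Then the integral in*

$$\psi(t)=Z_*(t)\int_t^\infty e^{-\rho s}Z_*(s)^{-1}g_x(x_*(s),u_*(s))\,ds \tag{5.1}$$

*converges absolutely for every $t\ge0$, and this $\psi$ satisfies (1.3)–(1.5) with $\psi^0=1$.*

*Proof.* Let $Y_k$ solve $\dot Y=A_kY$, $Y(0)=E$. By (3.6), the derivative of $Y_k^\top\psi_k$ is $-Y_k^\top b_k$. Hence
$$\psi_k(0)=\int_0^{T_k}Y_k(s)^\top b_k(s)\,ds.$$
Let $(u,x)$ be the admissible pair that Lemma 1 assigns to $a_k$. Differentiating the second identity in (3.3) with respect to the state gives $A_k=\dot\theta_k\,f_x(x(\theta_k),u(\theta_k))$ a.e. Thus $Y_k=Y_{(u,x)}\circ\theta_k$, while $x_k=x\circ\theta_k$. Now (A6), (A7), (3.2) and $|\theta_k(s)-s|\le1$ yield
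$$\|Y_k(s)^\top b_k(s)\|\le C\big(e^{-(\rho-\lambda)s}+e^{-(\rho-(r+1)\lambda)s}\big),$$
with $C$ independent of $k$ and $s$. The right-hand side is integrable. Indeed, $\rho>\lambda$ follows from $\rho>(r+1)\lambda$ if $\lambda\ge0$, and from $\rho\ge0$ if $\lambda<0$.

By (3.5) and (D2), $Y_k^\top b_k\to Y_*^\top b_*$ pointwise. Dominated convergence shows that $Y_*^\top b_*$, which is the integrand in (5.1), is integrable on $[0,\infty)$, and that
$$\psi_k(0)\to p:=\int_0^\infty Y_*(s)^\top b_*(s)\,ds.$$
Lemma 3 with $\gamma_k=1$ gives a function $\psi$ that satisfies (1.3)–(1.5) with $\psi^0=1$ and $\psi(0)=p$. By (1.3),
$$Y_*(t)^\top\psi(t)=p-\int_0^tY_*(s)^\top b_*(s)\,ds=\int_t^\infty Y_*(s)^\top b_*(s)\,ds,$$
which is (5.1). $\square$
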